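# Exact convergence exponent of the Gibbs sampler for Bayesian Tobit regression with Horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regression with a censored response is commonly fitted by imputing the censored values and then updating a linear model. Mai (2025) proposed a Gibbs sampler of this kind for high-dimensional Tobit regression with the Horseshoe prior. We show that it is not geometrically ergodic whenever the design has full row rank and at least one response is censored. More precisely, for every fixed data set and starting point, we determine whether its convergence in total variation is polynomial and, if so, its exact exponent. For a design in general position with $p\ge n$ and $m<n$ uncensored responses, the distance after $t$ iterations is $t^{-(m+1)/(2\min(a_0,1))}$ up to logarithmic factors, where $a_0$ is the shape of the variance prior. If $m\ge2$, one binary covariate whose carriers are all censored reduces the rate to $t^{-1/2}$, the worst possible. When the variance is known or $a_0\ge3/2$, no better update of the linear model can improve these two exponents. One additional scalar update, however, gives faster than polynomial convergence for every data set. All constants may depend on the data, including $n$ and $p$.

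## 1. Introduction

Measurements recorded only above a known limit are routine in economics, environmental monitoring and medicine. The standard regression model for them is that of Tobin (1958). Its posterior is usually computed by the data augmentation of Chib (1992), which alternates between imputing the censored responses and updating the parameters as in linear regression.

For data with more covariates than observations, Mai (2025) combined this scheme with the Horseshoe prior (Carvalho et al., 2010), in the parametrization of Makalic and Schmidt (2016). That paper states concentration bounds for a fractional posterior and derives a seven-step Gibbs sampler. The behaviour of the sampler is illustrated by trace and autocorrelation plots, but its rate of convergence is not studied.

Each half of the algorithm has a favourable theory. Data augmentation for probit regression is geometrically ergodic under flat priors with proper posterior and under Gaussian priors (Roy and Hobert, 2007; Chakraborty and Khare, 2017). Explicit mixing times were obtained by Lee and Zhang (2024) and by Ascolani and Zanella (2025), who also cover the Tobit model with a Gaussian prior. For uncensored linear regression, Johndrow et al. (2020), Biswas et al. (2022) and Bhattacharya et al. (2022) proved geometric ergodicity of Horseshoe samplers under restrictions on the scale priors.

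Slow convergence is known in neighbouring problems. Johndrow et al. (2019) traced the poor mixing of data augmentation for imbalanced binary data to steps that are short relative to the width of the posterior. Ghosh et al. (2018) studied Cauchy priors in separated binary regression and reported slow mixing, for which Grazzi et al. (2026) give a heuristic explanation. The closest rate results that we know are those of Jarner and Roberts (2007) for Metropolis algorithms with polynomially decaying targets. We know of no earlier rate for data augmentation in a censored model with a global-local prior.

We determine the exponent for the sampler of Mai (2025), with no assumption on the design or the responses. It is a ratio $\kappa/\theta$. The integer $\kappa$ is read off from the directions in which censoring leaves the linear predictor unconstrained, and $\theta\le2$ measures the time needed to travel along them. We then ask how far the algorithm can be improved. We prove a lower bound for all samplers that move the latent responses only by Chib's imputation, and we give a simple sampler outside this class that avoids the bound.

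Section 2 describes the model and states the main result. Section 3 treats modified samplers, Section 4 gives two examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Convergence for Bayesian sparse Tobit regression

### 2.1 Model and prior

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$. The responses are $y_i=\max(z_i,0)$, with independent $z_i\sim\mathcal N(x_i^\top\beta,\sigma^2)$. The prior is
$$
\beta_j\mid\lambda_j,\tau\sim\mathcal N(0,\tau^2\lambda_j^2),\qquad \lambda_j,\tau\sim\mathrm{Cau}_+(0,1),\qquad \sigma^2\sim\mathrm{IG}(a_0,b_0),
$$
with independent scales and $a_0,b_0>0$. The half-Cauchy laws are represented by $\lambda_j^2\mid\nu_j\sim\mathrm{IG}(1/2,1/\nu_j)$, $\tau^2\mid\xi\sim\mathrm{IG}(1/2,1/\xi)$ and $\nu_j,\xi\sim\mathrm{IG}(1/2,1)$.

The data $(X,y)$ are fixed throughout. Put $U=\{i:y_i>0\}$ and $m=|U|$, and let $z=(z_i)_{i\notin U}$ collect the unobserved responses. We write $\Pi$ for the posterior of $\psi=(z,\beta,\lambda^2,\nu,\tau^2,\xi,\sigma^2)$.

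### 2.2 The sampler

Let $\tilde z\in\mathbb R^n$ equal $y$ on $U$ and $z$ elsewhere. One iteration consists of the following draws from full conditional distributions.

1. $z_i\sim\mathcal N(x_i^\top\beta,\sigma^2)$ truncated to $(-\infty,0]$, for $i\notin U$.
2. $\beta\sim\mathcal N(\sigma^{-2}\Sigma X^\top\tilde z,\Sigma)$, where $\Sigma^{-1}=\sigma^{-2}X^\top X+\mathrm{diag}(\tau^{-2}\lambda_j^{-2})$.
3. $\lambda_j^2\sim\mathrm{IG}(1,\ \nu_j^{-1}+\beta_j^2/(2\tau^2))$, for all $j$.
4. $\nu_j\sim\mathrm{IG}(1,\ 1+\lambda_j^{-2})$, for all $j$.
5. $\tau^2\sim\mathrm{IG}((p+1)/2,\ \xi^{-1}+\sum_j\beta_j^2/(2\lambda_j^2))$.
6. $\xi\sim\mathrm{IG}(1,\ 1+\tau^{-2})$.
7. $\sigma^2\sim\mathrm{IG}(a_0+n/2,\ b_0+\|\tilde z-X\beta\|^2/2)$.

These are the steps printed in Mai (2025). They target the ordinary posterior, with fractional power one. We denote their transition kernel by $P$. In the *known-variance* version, $\sigma=1$ and Step 7 is omitted.

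### 2.3 Theoretical result

For $S\subset\{1,\dots,p\}$, define the cone
$$
\mathcal K_S=\{u\in\mathbb R^p:\ u_j=0\ (j\notin S),\ \ x_i^\top u=0\ (i\in U),\ \ x_i^\top u\le0\ (i\notin U)\}.
$$
Moving $\beta$ along this cone never lowers the likelihood. Call $S$ *separating* if $Xu\ne0$ for some $u\in\mathcal K_S$. Set
$$
\kappa=\min_{S\text{ separating}}\big\{\min(2|S|,\,p+1)-\dim\mathcal K_S\big\},\qquad \theta=\min\{2,\ m+1+2a_0-\kappa\}.
$$
Here $\dim$ is the dimension of the linear span, and $\kappa=\infty$ if no set is separating. We always have $\kappa\ge1$. With known variance, put $\theta=2$ and read $a_0$ as $\infty$ in the statements below.

We write $u_t\approx v_t$ if, for some $C$, we have $(\log t)^{-C}\le u_t/v_t\le(\log t)^C$ for all large $t$. Constants may depend on $X,y,a_0,b_0$ and the initialization.

**Theorem 1.** *Let the data and the starting point $\psi$ be arbitrary.*

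*(i) If $\kappa<\infty$ and $\theta>0$, then*
$$
\|P^t(\psi,\cdot)-\Pi\|_{TV}\approx t^{-\kappa/\theta}.
$$
*The lower bound already holds for the marginal law of $\beta$.*

*(ii) Otherwise, $\|P^t(\psi,\cdot)-\Pi\|_{TV}\le C\exp(-t^c)$ for some $c>0$.*

The two exponents can be read as follows.

- The posterior gives mass about $R^{-\kappa}$ to the region $\|X\beta\|>R$.
- The linear predictor moves in steps of size $\sigma$, so leaving this region by diffusion takes $R^2$ iterations. The chain can instead wait for $\sigma$ to reach the order of $R$, which takes $R^{m+1+2a_0-\kappa}$ iterations. The faster route takes $R^\theta$.

**Corollary 2.1.** *Suppose that $X$ has rank $n$ and $m<n$. Then $\kappa\le m+1$, and $P$ is not geometrically ergodic. If moreover all $m\times m$ minors formed from the uncensored rows are nonzero, then*
$$
\|P^t(\psi,\cdot)-\Pi\|_{TV}\approx t^{-(m+1)/(2\min(a_0,1))}.
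$$

**Corollary 2.2.** *For every data set, $\|P^t(\psi,\cdot)-\Pi\|_{TV}\le t^{-1/2}(\log t)^C$ for large $t$.*

*Suppose that $m\ge2$ and that some nonzero column of $X$ is nonnegative and vanishes on $U$. Then this distance is $\approx t^{-1/2}$. Moreover, for every bounded Borel set $B\subset\mathbb R^p$ of positive volume, the stationary chain satisfies*
$$
\operatorname{Var}\Big(\frac1t\sum_{k=1}^t\mathbf 1\{\beta^{(k)}\in B\}\Big)\approx t^{-1/2}.
$$

In the latter situation, $t$ iterations are worth about $\sqrt t$ independent draws in mean squared error, even after a perfect burn-in.

## 3. Modifying the Gibbs sampler

Work on Horseshoe computation has mostly improved Steps 2–7, for instance by blocking or collapsing. The next result covers all such changes, including an exact draw of all parameters given $z$.

**Theorem 2.** *Let $P'$ consist of Step 1 followed by any Markov kernel that preserves $\Pi$ and leaves $z$ unchanged. Let the initial law $\Pi_0$ have a bounded density with respect to $\Pi$, and let $z$ be bounded under $\Pi_0$. If $\kappa<\infty$ and $\theta'=\min\{2,\ m+2a_0-\kappa\}>0$, then for large $t$*
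$$
\|\Pi_0(P')^t-\Pi\|_{TV}\ge t^{-\kappa/\theta'}(\log t)^{-C}.
$$

The upper bound of Theorem 1 also holds from such initial laws. Thus, when $\theta'=2$, the sampler of Mai (2025) has the best exponent in this class. This applies whenever $\kappa<\infty$ and the variance is known. It also applies under the design conditions of either corollary when $a_0\ge3/2$.

To do better in these cases, one must move the latent responses by another mechanism. We use a scale move in the sense of Liu and Sabatti (2000). Let $L(\beta,\sigma)$ denote the Tobit likelihood.

**Step 8.** Draw $\rho>0$ from the density proportional to
$$
\rho^{p-1}\exp\Big(-\frac{\rho^2}{2}\sum_j\frac{\beta_j^2}{\tau^2\lambda_j^2}\Big)L(\rho\beta,\sigma).
$$
Replace $\beta$ by $\rho\beta$, and redraw $z$ as in Step 1.

This density is log-concave. Each evaluation costs $O(n)$ once $X\beta$ and the sum have been computed. Step 8 is the Gibbs update of $(\|\beta\|,z)$ given the direction of $\beta$ and all other variables, so it preserves $\Pi$.

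**Theorem 3.** *Let $\tilde P$ be the sampler with Step 8 appended. For every data set and starting point, with known or unknown variance, there are $C,c>0$ such that*
$$
\|\tilde P^t(\psi,\cdot)-\Pi\|_{TV}\le C\exp(-t^c).
$$

## 4. Examples

### 4.1 Gaussian designs

The main simulations in Mai (2025) use centred Gaussian designs with $(n,p)=(80,100)$, $(200,300)$ and $(500,1000)$. All square minors are almost surely nonzero, and $m$ is binomial with parameters $n$ and $1/2$. Hence, with probability $1-2^{-n}$, Corollary 2.1 applies and the sampler is not geometrically ergodic. The exponent is large in these settings, so the polynomial tail need not be visible in a short run.

### 4.2 Rare binary covariates

Suppose that a column has independent Bernoulli$(q)$ entries and is independent of $y$. Given $y$, it satisfies the condition of Corollary 2.2 with probability $(1-q)^m\{1-(1-q)^{n-m}\}$.

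For $n=500$, $m=250$ and $q=0.01$, this is about $0.074$. If the design contains 100 independent columns of this kind, the exponent equals $1/2$ with probability above $0.999$, whatever the other columns are. Covariates unrelated to the response therefore suffice to produce the worst possible rate.

## 5. Conclusion

We have found the exact polynomial exponent of the Tobit–Horseshoe Gibbs sampler for every data set on which its convergence is polynomial. When $\theta'=2$, the limit comes from the imputation step, and better algorithms for the linear model cannot remove it. A single scale move does.

Our bounds concern a fixed data set as $t\to\infty$ and do not give mixing times uniform in $n$ and $p$. We have not determined the logarithmic factors, nor whether the convergence in Theorem 1(ii) and Theorem 3 is geometric.

## Appendix A. Proofs

The letters $C,c$ denote positive constants that may change from line to line. The parameter $\ell$ is assumed to exceed a sufficiently large constant. Constants never depend on $\ell$, $R$, $t$ or the test function.

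The kernel $P_k$ of Step $k$ is an orthogonal projection in $L^2(\Pi)$. We put $\mathcal D(f)=\sum_k\|f-P_kf\|^2$, summing over the steps in use. The upper bounds come from weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022) of the form
$$
\operatorname{Var}_\Pi f\le A\,\mathcal D(f)+\varepsilon\|f\|_\infty^2\qquad\text{for all bounded }f. \tag{1}
$$

We use three standard facts.

- **Hoffman's bound** (Hoffman, 1952). For every matrix $M$ there is a $C$ such that $\operatorname{dist}(u,\{v:Mv\le0\})\le C\|(Mu)_+\|_\infty$ for all $u$.
- **The Gaussian Poincaré inequality** (Brascamp and Lieb, 1976). Let $Z$ be Gaussian with covariance at most $\sigma^2I$, or $\mathcal N(a,\sigma^2I)$ conditioned on an orthant. For Lipschitz $F$, we have $\operatorname{Var}F(Z)\le\sigma^2\mathbb E\|\nabla F(Z)\|^2$, with the gradient taken along the support.
- **The Efron–Stein inequality.** Under a product measure, $\operatorname{Var}g\le\sum_k\mathbb E(g-g_k)^2$ whenever $g_k$ does not depend on the $k$th factor.

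**Proof of Theorem 1.** *Upper bounds.* By Lemma 3, inequality (1) implies
$$
|\operatorname{Cov}_\Pi(h,P^{2t}f)|\le\big(e^{-t/(64A)}+\varepsilon\big)\|h\|_\infty\|f\|_\infty. \tag{2}
$$
In case (i), Lemma 7 gives (1) with $A=\ell^CR^\theta$ and $\varepsilon=\ell^CR^{-\kappa}+Ce^{-c\ell}$. Take $\ell=(\log t)^2$ and choose $R$ so that $A=t/\ell$. The factor in (2) is then at most $t^{-\kappa/\theta}(\log t)^C$.

In case (ii), Lemma 7 gives $A=\ell^C$ and $\varepsilon=Ce^{-c\ell}$, and we take $\ell=t^{1/(C+1)}$.

Now let $h$ be the density of $P(\psi,\cdot)$ with respect to $\Pi$, which is bounded by Lemma 1. This proves both upper bounds, since total variation distance is nonincreasing in time. The same argument applies to any initial law with bounded density.

*Lower bound.* Let $f=\min\{1,(\|X\beta\|/R-1)_+\}$. In Step 2, the covariance of $X\beta$ is at most $\sigma^2I$. We bound the conditional variance of $f$ both by the Gaussian Poincaré inequality and by the conditional second moment. Lemma 5(b), with $\ell=(\log R)^2$, then gives
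$$
\|f-P_2f\|^2\le\mathbb E\big[\min(1,\sigma^2/R^2);\ \|X\beta\|>R\big]\le R^{-\kappa-\theta}(\log R)^C. \tag{3}
$$
From the fixed start $\psi$, the first draw of $\beta$ has Gaussian tails. By Lemmas 1 and 2,
$$
\mathbb P_\psi\big(\|X\beta^{(t)}\|\ge2R\big)\le Ce^{-cR^2}+Ct\,R^{-\kappa-\theta}(\log R)^C .
$$
On the other hand, $\Pi(\|X\beta\|\ge2R)\ge cR^{-\kappa}$ by Lemma 5(a). Take $R=t^{1/\theta}(\log t)^{C'}$ with $C'$ large. For large $t$, the two probabilities differ by at least $cR^{-\kappa}/2$. ∎

**Proof of Corollary 2.1.** Since $X$ has rank $n$, some $u$ has $x_i^\top u=0$ on $U$ and $x_i^\top u=-1$ elsewhere. The full index set is therefore separating, and its cone has dimension $p-m$. Hence $\kappa\le m+1$ and $\theta>0$, and Theorem 1(i) excludes geometric convergence.

Under the condition on minors, every separating $S$ has $|S|\ge m+1$ and $\dim\mathcal K_S\le|S|-m$. This gives $\kappa=m+1$ and $\theta=2\min(a_0,1)$. ∎

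**Proof of Corollary 2.2.** The first claim follows from $\kappa\ge1$ and $\theta\le2$. If column $j$ is as described, then $\{j\}$ is separating, so $\kappa=1$ and $\theta=2$. Summing the covariance bounds (2) gives the upper bound on the variance.

For the lower bound, let $F=\{\|X\beta^{(0)}\|\ge2R\}$ with $R=t^{1/2}(\log t)^{C'}$. For large $t$, we have $\|X\beta\|\le R$ on $B$. By Lemma 2, (3) and Lemma 5(a),
$$
\mathbb P(\beta^{(k)}\in B\mid F)\le\Pi(\beta\in B)/2\qquad\text{for all }k\le t,
$$
provided $C'$ is large. Jensen's inequality shows that the variance is at least $\mathbb P(F)\,\Pi(\beta\in B)^2/4\ge c/R$. ∎

**Proof of Theorem 2.** Take $f=\min\{1,(\|z\|/R-1)_+\}$ and $\ell=(\log R)^2$. As in (3),
$$
\|f-P_1f\|^2\le\mathbb E\big[\min(1,\sigma^2/R^2);\ \|z\|>R\big].
$$
Given $(\beta,\sigma)$, the event $|z_i|>|x_i^\top\beta|+\sigma\sqrt\ell$ has probability at most $2\Phi(-\sqrt\ell)$. This is immediate when $x_i^\top\beta\le0$, and otherwise follows from log-concavity of $\Phi$. Outside these events, $\|z\|>R$ forces $\|X\beta\|>R/2$ or $\sigma>R/\ell$.

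By (4) below, $\Pi(\sigma>R/\ell)\le C(R/\ell)^{-m-2a_0}$. With known variance this probability is zero for large $R$. Lemma 5(b) now gives
$$
\|f-P_1f\|^2\le R^{-\kappa-\theta'}(\log R)^C.
$$
By Lemma 2, $\mathbb P_{\Pi_0}(\|z^{(t)}\|\ge2R)\le CtR^{-\kappa-\theta'}(\log R)^C$ for large $R$. Compare this with Lemma 5(a), taking $R=t^{1/\theta'}(\log t)^{C'}$. ∎

**Proof of Theorem 3.** Step 8 preserves $\Pi$, so Lemma 1 also holds for $\tilde P$. Apply Lemmas 3 and 7(ii) as in the proof of Theorem 1(ii). ∎

### A.1 Lemmas on Gibbs kernels

**Lemma 1.** *For every $\psi$ there is an $M<\infty$ with $P(\psi,\cdot)\le M\Pi$.*

*Proof.* Write $\psi_1,\dots,\psi_7$ for the blocks, and use $\Pi$ also for densities. Regrouping the product of full conditionals gives
$$
\frac{P(\psi,\psi')}{\Pi(\psi')}=\frac1{\Pi(\psi_2,\dots,\psi_7)}\prod_{k=2}^7\Pi(\psi_k\mid\psi'_{<k},\psi_{>k}).
$$
The factor with $k=2$ is a Gaussian density whose covariance is determined by $\psi$. The others are inverse gamma densities of fixed shape, evaluated at fixed points. At a point $v$, such a density is at most $C/v$, whatever its scale parameter. ∎

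The next lemma is a version for scans of the Markov type inequality of Ball (1992). It does not require reversibility.

**Lemma 2.** *Let $Q=Q_1P_kQ_2$, where $Q_1,Q_2$ preserve $\Pi$ and leave block $k$ unchanged. If $f$ is a bounded function of block $k$, the stationary $Q$-chain satisfies*
$$
\mathbb E\{f(\psi^{(t)})-f(\psi^{(0)})\}^2\le4t\|f-P_kf\|^2 .
$$

*Proof.* Each $Q_j$ is a contraction fixing $f$, so its adjoint also fixes $f$. With $f_i=Q^if$,
$$
\langle f,f_i-f_{i+1}\rangle=\langle(I-P_k)f,(I-P_k)Q_2f_i\rangle\le\|f-P_kf\|\,\big(\|f_i\|^2-\|f_{i+1}\|^2\big)^{1/2}.
$$
Let $a=\langle f,f-f_t\rangle\ge0$. Summing and applying the Cauchy–Schwarz inequality,
$$
a^2\le t\|f-P_kf\|^2\big(\|f\|^2-\|f_t\|^2\big)\le2at\|f-P_kf\|^2.
$$
The expectation in the statement equals $2a$. ∎

**Lemma 3.** *If (1) holds with $A\ge1$ for a scan of at most eight steps, then (2) holds for that scan.*

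*Proof.* Apply the projections to $f$ one after another. The squared norms of the successive changes sum to $\|f\|^2-\|Pf\|^2$. Each $\|f-P_kf\|$ is at most the sum of these norms, because one intermediate function lies in the range of $P_k$. Hence $\mathcal D(f)\le64(\|f\|^2-\|Pf\|^2)$.

For $\|f\|_\infty\le1$, the sequence $v_t=\operatorname{Var}(P^tf)$ therefore satisfies $v_t\le64A(v_t-v_{t+1})+\varepsilon$. Thus $v_t\le e^{-t/(64A)}+\varepsilon$. The same holds for the reversed scan $P^*$. Apply the Cauchy–Schwarz inequality to $\operatorname{Cov}((P^*)^th,P^tf)$. ∎

### A.2 Lemmas on the posterior tail

Put $s=\log\sigma$ and $w=(\log\tau,\log\lambda_1,\dots,\log\lambda_p,s)$. We also use
$$
\eta_0=\log\tau,\qquad \eta_j=\log(\tau\lambda_j),\qquad \chi_j=e^{-\eta_j}\beta_j,\qquad T_i=(x_i^\top\beta-y_i)/\sigma .
$$
The posterior density of $\omega=(\beta,w)$ is
$$
\pi(\omega)\propto q(s)\operatorname{sech}(\eta_0)\prod_{j=1}^p\big\{\operatorname{sech}(\eta_j-\eta_0)\,e^{-\eta_j-\chi_j^2/2}\big\}\,\Lambda, \tag{4}
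$$
where
$$
q(s)=\exp\{-(m+2a_0)s-b_0e^{-2s}\},\qquad \Lambda=\prod_{i\in U}e^{-T_i^2/2}\prod_{i\notin U}\Phi(-T_i)\le1 .
$$
With known variance, delete the coordinate $s$ and put $s=0$, $q=1$.

Let
$$
G=\{\|w\|_\infty\le\ell,\ \ \sigma^{-2}\le\ell,\ \ \max_j\chi_j^2\le\ell,\ \ \Lambda\ge e^{-\ell}\}.
$$
Without the factor $\Lambda$, formula (4) defines a finite product measure in the coordinates $(\chi,w)$. Under it, $w$, $\sigma^{-2}$ and the $\chi_j^2$ have exponential tails. Hence
$$
\pi(G^c)\le Ce^{-c\ell}. \tag{5}
$$

The product of hyperbolic secants is within constant factors of $e^{-V(\eta)}$, where
$$
V(\eta)=|\eta_0|+\sum_{j=1}^p|\eta_j-\eta_0|=\int_{\mathbb R}\gamma(v)\,dv,\qquad
\gamma(v)=|\mathbf 1_{\eta_0>v}-\mathbf 1_{0>v}|+\sum_{j=1}^p|\mathbf 1_{\eta_j>v}-\mathbf 1_{\eta_0>v}|.
$$
Define $S_v=\{j\ge1:\eta_j>v\}$ and $d(v)=|S_v|-\dim\mathcal K_{S_v}\ge0$. For $v\ge0$, the value $\gamma(v)$ is either $|S_v|$ or $p+1-|S_v|$. Thus, for $v\ge0$,
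$$
\gamma(v)\ge1\ \text{ if }S_v\ne\emptyset,\qquad \gamma(v)+d(v)\ge\kappa\ \text{ if }S_v\text{ is separating}. \tag{6}
$$

Let $\Delta(\beta)$ be the largest of the numbers $|x_i^\top\beta|$, $i\in U$, and $(x_i^\top\beta)_+$, $i\notin U$. Let $N_\eta$ be the Gaussian prior of $\beta$ given $\eta$.

**Lemma 4.** *Fix $\eta$ and $s\ge0$, and let*
$$
E=E(\eta,s)=\{\beta:\ \Delta(\beta)\le\ell e^s,\ \ |\beta_j|\le\ell e^{\eta_j}\text{ for all }j\}.
$$

*(a) If some $\beta\in E$ has $\|X\beta\|>\ell^2e^r$, then $S_v$ is nonempty for $v\le r$ and separating for $s\le v\le r$.*

*(b) For every $r\in\mathbb R$ and every Euclidean ball $B$ of radius $e^r$,*
$$
N_\eta(E\cap B)\le\ell^C\exp\Big\{-\sum_{j=1}^p(\eta_j-r)_+-\int_s^{s\vee r}d(v)\,dv\Big\}.
$$

*Proof.* Hoffman's bound, applied to the finitely many cones, gives
$$
\operatorname{dist}(\beta,\mathcal K_{S_v})\le C\ell e^v\qquad(\beta\in E,\ v\ge s). \tag{7}
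$$
If $S_v$ is empty, or if $v\ge s$ and $X$ vanishes on $\mathcal K_{S_v}$, then $\|X\beta\|\le C\ell e^v$ on $E$. This proves (a).

For $r\le s$, part (b) follows by bounding each coordinate separately. Suppose that $r>s$. The spaces $F_v=\operatorname{span}\mathcal K_{S_v}$, $v\ge s$, decrease to $\{0\}$. Choose an orthonormal basis $(u_i)$ of $\mathbb R^{S_s}$ such that each $F_v$ is spanned by a subset of it. Let $v_i$ be the least $v\ge s$ with $u_i\perp F_v$.

By (7), on $E\cap B$ the coordinate $u_i^\top\beta$ lies in an interval of length $C\ell e^{v_i\wedge r}$. The projection of $E\cap B$ on $\mathbb R^{S_s}$ therefore has volume at most
$$
\ell^C\exp\Big\{s|S_s|+\int_s^r\dim F_v\,dv\Big\}.
$$
The Gaussian density on that space is at most $\exp(-\sum_{j\in S_s}\eta_j)$. The result follows from the identity
$$
\sum_{j\in S_s}\eta_j=s|S_s|+\int_s^r|S_v|\,dv+\sum_{j=1}^p(\eta_j-r)_+ . \qquad ∎
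$$

**Lemma 5.** *Suppose that $\kappa<\infty$.*

*(a) For large $R$, $\ \Pi(\|X\beta\|\ge2R,\ \|z\|\ge2R)\ge cR^{-\kappa}$.*

*(b) If $\theta>0$, then for $R\ge1$,*
$$
\Pi(\|X\beta\|>R)\le\ell^CR^{-\kappa}+Ce^{-c\ell},
$$
$$
\mathbb E\big[\min(1,\sigma^2/R^2);\ \|X\beta\|>R\big]\le\ell^CR^{-\kappa-\theta}+Ce^{-c\ell}.
$$

*Proof.* (a) Let $S$ attain the minimum defining $\kappa$. Restrict $\eta_j$ to $\log R+[0,1]$ for $j\in S$. Restrict $s$ and the other $\eta_j$, $j\ge1$, to $[0,1]$. Place $\eta_0$ in whichever of these two intervals gives the larger prior probability. The resulting event has prior probability at least $cR^{-\min(|S|,\,p+1-|S|)}$.

Choose a nonempty bounded set $O\subset\mathcal K_S$, open in the span of $\mathcal K_S$, on which $\|Xu\|\ge3$. The unit neighbourhood of $RO$ has volume at least $cR^{\dim\mathcal K_S}$. On it, the density of $N_\eta$ is at least $cR^{-|S|}$ and $\Lambda\ge c$. Its posterior mass is therefore at least $cR^{-\kappa}$.

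If $\|\beta-Ru\|\le1$ with $u\in O$, then $\|X\beta\|\ge3R-C$. With conditional probability at least $c$, the vector $z$ is also within distance one of $(Rx_i^\top u)_{i\notin U}$, which has norm at least $3R$.

(b) We may assume that $r=\log(R/\ell^2)\ge0$. On $G$ we have $\Delta(\beta)\le\sqrt{2\ell}\,\sigma+\|y\|_\infty$, so $\beta\in E(\eta,s_+)$.

Fix $w$ for which the section of $G\cap\{\|X\beta\|>R\}$ is nonempty, and put $u=s_+\wedge r$. Apply Lemma 4(b) to balls increasing to $\mathbb R^p$, and then Lemma 4(a) and (6). The integral of $\pi$ over this section is at most
$$
\ell^C\exp\Big\{-(m+2a_0)s_+-\int_0^r\gamma-\int_{s_+}^\infty d\Big\}
\le\ell^Ce^{-(m+1+2a_0)u-\kappa(r-u)}\le\ell^Ce^{-\kappa r-\theta u}.
$$
With known variance, $s_+=u=0$ and the terms containing $a_0$ are absent.

Also $\min(1,\sigma^2/R^2)\le e^{-2(r-u)}\le e^{-\theta(r-u)}$. Both bounds follow by integrating over $\|w\|_\infty\le\ell$ and using (5). ∎

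### A.3 Lemmas for the weak Poincaré inequality

Put $\delta=1/\ell$. The precision matrix in Step 2 defines the norm
$$
\|u\|_w^2=\sigma^{-2}\|Xu\|^2+\sum_je^{-2\eta_j}u_j^2.
$$
Consider the boxes
$$
B_r(\omega)=\{(\beta',w'):\ \|\beta'-\beta\|_w\le r,\ \ \|w'-w\|_\infty\le r\}.
$$
If $\omega'\in B_r(\omega)$, the norms at $w$ and $w'$ agree within a factor $e^{2r}$. For $r\le1/10$, it follows that $B_r(\omega')\subset B_{3r}(\omega)$, that $\omega\in B_{2r}(\omega')$, and that these boxes have comparable volumes.

Call $\omega$ *regular* if $\max_j\chi_j^2$, $\sigma^{-2}$ and $-\log\Lambda$ are all at most $C_0\ell$. The statements below hold for any fixed $C_0$. At a regular point,
$$
|T_i'-T_i|\le C\big(|T_i|/\ell+\ell^{-1/2}\big)\ \text{ for all }i\quad\Longrightarrow\quad|\log\Lambda'-\log\Lambda|\le C'. \tag{8}
$$
Indeed, a censored factor with $T_i\le-1$ stays in $[1/2,1]$. For every other factor, $|T_i|\le C\sqrt\ell$, and the logarithmic derivative is $O(\sqrt\ell)$ along the change.

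By (4) and (8), $\pi$ varies by a bounded factor on $B_{6\delta}(\omega)$ when $\omega$ is regular. All points of this box are regular with a larger constant.

For bounded $f$, define
$$
g(\omega)=\mathbb E[f\mid\omega],\qquad D(\omega)=\sum_k\mathbb E[(f-P_kf)^2\mid\omega],
$$
so that $\int D\,d\pi=\mathcal D(f)$. Let $\bar g(\omega)$ be the Lebesgue average of $g$ over $B_\delta(\omega)$, and let $\bar D(\omega)$ be that of $D$ over $B_{3\delta}(\omega)$.

**Lemma 6.** *(a) If $\omega'\in B_\delta(\omega)$, then $\{\bar g(\omega)-\bar g(\omega')\}^2\le C\bar D(\omega)$.*

*(b) We have*
$$
\mathbb E(f-g)^2+\int_G(g-\bar g)^2\,d\pi+\int_{\mathrm{regular}}\bar D\,d\pi\le C\mathcal D(f).
$$

*(c) If Step 8 is in use and $\omega'=(e^{-\delta}\beta,w)$, then $\{\bar g(\omega)-\bar g(\omega')\}^2\le C\{\bar D(\omega)+\bar D(\omega')\}$.*

*Proof.* Given $\omega$, the blocks $z,\nu,\xi$ are independent. The Efron–Stein inequality gives $\mathbb E[(f-g)^2\mid\omega]\le D$. Hence $\mathbb E[(g-P_kf)^2\mid\omega]\le4D$ for every $k$.

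Fix a box $B$ of radius at most one. We claim that there is a probability $Q_B$ such that the law of $(z,\nu,\xi)$ given $\omega$ is at least $cQ_B$ for all $\omega\in B$, with $c$ independent of $B$.

For $\nu$ and $\xi$, this holds because their inverse gamma scale parameters vary by a bounded factor on $B$. For $z_i$, divide by the value of $\sigma$ at the centre. The underlying normal law then has standard deviation $b\in[1/e,e]$ and mean $a\in[a_1-1,a_1+1]$, where $a_1$ is the central value.

- If $a_1\le2$, the truncated density is at least $c$ on $[(a_1\wedge0)-1,\ a_1\wedge0]$.
- If $a_1>2$, it is proportional to $\exp\{(az-z^2/2)/b^2\}$ on $z\le0$, with normalizing constant at most $b^2/a$. It is therefore at least $ca_1$ on $[-1/a_1,0]$.

This proves the claim.

For $k\in\{2,3,5,7\}$, let $g_k$ be the integral of $P_kf$ against $Q_B$. It does not depend on block $k$, and Jensen's inequality gives $(g-g_k)^2\le CD$ on $B$. The box is a product over these blocks. Applying the Efron–Stein inequality to its uniform distribution yields
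$$
\operatorname{Var}_B(g)\le C\operatorname{avg}_B D. \tag{9}
$$
Part (a) follows, since $B_\delta(\omega)$ and $B_\delta(\omega')$ each occupy at least a constant fraction of $B_{3\delta}(\omega)$.

In (b), the first term has already been bounded. For the third, exchange the order of integration. If $\omega$ is regular and $\omega'\in B_{3\delta}(\omega)$, then $\omega\in B_{6\delta}(\omega')$, and the densities and box volumes at the two points are comparable. The integral is thus at most $C\int D\,d\pi$.

For the second term, let $\omega\in G$ and $\omega'\in B_{\delta/2}(\omega)$. Then $\omega\in B_\delta(\omega')$, and (a) gives
$$
\{g(\omega)-\bar g(\omega)\}^2\le2\{g(\omega)-\bar g(\omega')\}^2+C\bar D(\omega').
$$
Average over $\omega'$, integrate over $\omega$, and exchange the integrals as before. By (9), the result is at most $C\int_{\mathrm{regular}}\bar D\,d\pi$.

For (c), put $g_8=\mathbb E[P_8f\mid\omega]$. Then $(g-g_8)^2\le D$. The function $g_8$ is invariant under scaling $\beta$, because $P_8f$ depends only on $(\beta/\|\beta\|,w,\nu,\xi)$ and the conditional law of $(\nu,\xi)$ depends only on $w$. So $g_8$ has the same average on $B_\delta(\omega)$ and on its image under the scaling. That image occupies a fraction $e^{-p\delta}$ of $B_\delta(\omega')$, and (9) completes the proof. ∎

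**Lemma 7.** *Inequality (1) holds with the following constants.*

*(i) If $\kappa<\infty$ and $\theta>0$, one may take $A=\ell^CR^\theta$ and $\varepsilon=\ell^CR^{-\kappa}+Ce^{-c\ell}$, for every $R\ge1$.*

*(ii) If $\kappa=\infty$, or $\theta\le0$, or Step 8 is in use, one may take $A=\ell^C$ and $\varepsilon=Ce^{-c\ell}$.*

*Proof.* Let $G'=G\cap\{\|X\beta\|\le R\}$ in (i), and $G'=G$ in (ii). By (5), Lemma 5(b) and Lemma 6(b), it suffices to prove
$$
\int_{G'}\{\bar g-\bar g(0)\}^2\,d\pi\le A\,\mathcal D(f). \tag{10}
$$
We do this by transporting mass to the origin, in the spirit of the flow method of Sinclair (1992).

*Reduction to paths.* Divide $G'$ into at most $\ell^C$ pieces according to the cube of side $\delta$ containing $w$. For each piece, start from the restriction of $\pi$ to it. We construct a possibly random sequence of regular points $\omega_0,\dots,\omega_N$ with
$$
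\omega_{i+1}\in B_\delta(\omega_i),\qquad 0\in B_\delta(\omega_N),\qquad \operatorname{law}(\omega_i)\le\Gamma\pi\ \text{ for all }i.
$$
Here the laws are subprobability measures. By the Cauchy–Schwarz inequality and Lemma 6(a,b), the piece contributes at most $C(N+1)^2\Gamma\,\mathcal D(f)$ to (10).

We describe continuous paths, with speed $\|\dot\beta\|_w+\|\dot w\|_\infty$. A path of speed at most $v$ gives admissible steps when sampled at intervals $\delta/(2v)$. At each stage the cube of $w$-values is translated rigidly. We write $(\eta^*,s^*)$ for its centre at the beginning of that stage.

*Stage 1: inflating the scales.* Keep $\beta$ and $\lambda$ fixed. Increase $\log\tau$, and also $s$ if the variance is unknown, at unit rate for time $\log\ell$. This preserves volume. The Gaussian exponential factors in (4) do not decrease, and each censored factor falls by at most a factor two. So $\pi$ falls by at most a factor $\ell^C$, and $\Gamma\le\ell^C$ suffices for this stage.

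At the end,
$$
\max_j|\chi_j|\le C\ell^{-1/2},\qquad\sigma\ge1. \tag{11}
$$
With unknown variance we also have $\sigma\ge\sqrt\ell$ and $\Delta(\beta)\le\sigma$.

*Stage 2: raising the variance.* This stage is used only if $\kappa<\infty$, $\theta<2$ and Step 8 is not in use. The variance is then unknown, $s^*>0$, and $\theta=m+1+2a_0-\kappa$.

Points with $\|X\beta\|\le\ell^2e^{s^*}$ form a subpiece that skips this stage. Subdivide the others according to the integer $k\ge0$ for which
$$
\ell^2e^{s^*+k}<\|X\beta\|\le\ell^2e^{s^*+k+1}.
$$
Since $\|X\beta\|\le e^{3\ell}$ on $G$, we have $s^*+k\le3\ell$. In case (i), also $e^k\le R$. Define $S_v$, $\gamma$ and $d$ from $\eta^*$. As $\beta\in E(\eta^*,s^*)$, Lemma 4(a) shows that $S_v$ is nonempty for $v\le s^*+k$ and separating for $s^*\le v\le s^*+k$.

Let $\zeta$ be independent and uniform on the Euclidean ball of radius $\ell^{-1/2}$. As $r$ runs from $-3\ell$ to $s^*+k$, place the centre of the cube at $(\eta^*\vee r,\ s^*\vee r)$, with maxima taken coordinatewise, and put
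$$
\beta(r)=\beta+e^r\zeta .
$$
The initial displacement $e^{-3\ell}\zeta$ is one admissible step, and the speed afterwards is bounded. Along the path, (11) holds and $\Delta(\beta(r))\le C\sigma(r)$, so $\Lambda\ge c$. At the current point, therefore,
$$
\pi\ge c\exp\Big\{-(m+2a_0)(s^*\vee r)-V(\eta^*\vee r)-\sum_{j=1}^p(\eta_j^*\vee r)\Big\}.
$$

At the beginning of the stage, the transported density is at most $\ell^Ce^{-(m+2a_0)s^*-V(\eta^*)}$ times the density of $N_{\eta^*}$ restricted to $E(\eta^*,s^*)$. Adding $e^r\zeta$ convolves it with a density bounded by $\ell^Ce^{-pr}$ and supported in a ball of radius $e^r$. By Lemma 4(b), the transported density at time $r$ is at most
$$
\ell^C\exp\Big\{-(m+2a_0)s^*-V(\eta^*)-\sum_{j=1}^p(\eta_j^*\vee r)-\int_{s^*}^{s^*\vee r}d(v)\,dv\Big\}.
$$
The first part of (6) gives
$$
V(\eta^*\vee r)-V(\eta^*)=\int_{-\infty}^r\{\mathbf 1_{v\ge0}-\gamma(v)\}\,dv\le\int_{s^*}^{s^*\vee r}\{1-\gamma(v)\}\,dv .
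$$
By the second part of (6), the ratio of the transported density to $\pi$ is thus at most
$$
\ell^C\exp\int_{s^*}^{s^*\vee r}\{m+1+2a_0-\gamma(v)-d(v)\}\,dv\le\ell^Ce^{\theta(r-s^*)_+}.
$$
This is at most $\ell^CR^\theta$ in case (i), and at most $\ell^C$ if $\theta\le0$. At the end of the stage, $\|X\beta\|\le C\ell^2\sigma$.

*Stage 3: shrinking the coefficients.* Keep $\chi$ and $\sigma$ fixed. For $0\le j\le p$, lower $\eta_j$ at unit rate until time $(\eta_j^*)_+$, and then stop it. This takes time at most $C\ell$. It preserves volume in the coordinates $(\chi,w)$, in which the posterior density along the path is comparable to $q(s)e^{-V(\eta)}\Lambda$.

The map $a\mapsto a-\min(u,a_+)$ is 1-Lipschitz and fixes zero. Hence $V$ at the centre does not exceed its initial value.

By (11), stopped coefficients are $O(\ell^{-1/2})$, so $\beta(u)=e^{-u}\beta(0)+O(\ell^{-1/2})$. For fixed $\sigma\ge1$, the function $\Lambda$ is log-concave in $\beta$ and $\Lambda(0)\ge c$. Therefore
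$$
\Lambda(e^{-u}\beta)\ge\min\{\Lambda(\beta),\Lambda(0)\}\ge c\Lambda(\beta). \tag{12}
$$
Together with (8), this shows that the path stays regular and that $\Gamma$ grows by at most a constant factor. The speed is at most $C(1+\|X\beta(0)\|/\sigma)$.

If Step 8 is in use, we discretize this stage differently. From $\omega(u)$, go first to $(e^{-\delta}\beta(u),w(u))$ and then to $\omega(u+\delta)$. Lemma 6(c) controls the first move, in place of Lemma 6(a). By (12), the intermediate point is regular and its law is at most $C\Gamma\pi$. The second move changes only coefficients stopped by time $u+\delta$, and that change has $\|\cdot\|_w$-norm at most $C\delta\ell^{-1/2}$. It also changes $w$ by at most $\delta$, so it is admissible. The stage then needs at most $C\ell^2$ moves, whatever the size of $\|X\beta\|$.

*Stage 4: reaching the origin.* Now $\eta_j^*\le0$ for all $j$, and $s^*\ge0$. For $0\le u\le1$, multiply the centre by $1-u$ and multiply $\chi$ by $\ell^{-u}$. At the centre $V$ does not increase. The factor $q$ falls by at most a constant factor, and $\Lambda\ge c$ throughout. The Jacobian is at least $\ell^{-p}$, and the speed is at most $C\ell$. At the end, $\|w\|_\infty\le\delta/2$ and $\|\beta\|_w\le C\ell^{-3/2}\le\delta$, so the final box contains the origin.

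*Counting.* It remains to collect the bounds on $N$ and $\Gamma$.

- If Step 8 is in use, then $N,\Gamma\le\ell^C$.
- If $\kappa=\infty$, Lemma 4(a) gives $\|X\beta\|\le\ell^2e^{s_+}$ on $G$. The speed in Stage 3 is then at most $C\ell^2$, and again $N,\Gamma\le\ell^C$.
- Otherwise, if $\theta=2$, we omit Stage 2 and obtain $N\le\ell^CR$ and $\Gamma\le\ell^C$.
- Otherwise $\theta<2$, and Stage 2 gives $N\le\ell^C$. Here $\Gamma\le\ell^CR^\theta$ if $\theta>0$, and $\Gamma\le\ell^C$ if $\theta\le0$.

Summing $C(N+1)^2\Gamma$ over the at most $\ell^C$ pieces proves (10). ∎
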